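# Are Hitting Formulas Hard for Resolution on Average?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsatisfiable hitting formula is a CNF formula in which every assignment falsifies exactly one clause. Peitl and Szeider generated the small regular and irreducible ones and computed their average resolution complexity, weighting each formula by its number of isomorphic copies. How many unsatisfiable hitting formulas are there, and how hard is the average one, when the number of clauses is large?

We show that under this weighting, the average length of a shortest resolution refutation, taken over all unsatisfiable hitting formulas with $m$ clauses, is $2m+O(1)$. The least possible length is $2m-1$. The proof rests on an asymptotic enumeration. For $m/2\le n\le 3m$ there are $(4n)^me^{o(m)}$ such formulas over $n$ given variables, an estimate that decision trees alone already attain. Up to isomorphism there are $m^{(1+o(1))m}$ of them, and the same estimate holds for the irreducible ones.

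## 1 Introduction

A CNF formula is *hitting* if any two of its clauses contain a complementary pair of literals. The class goes back to Iwama [9], and its unsatisfiable members are the partitions of the Boolean cube into subcubes. The obvious examples come from decision trees, with one clause per leaf. A tree with $m$ leaves is also a resolution refutation of length $2m-1$. The smallest example that does not come from a tree is

$$\mathcal F_5=\{\{x,\bar y\},\{y,\bar z\},\{z,\bar x\},\{x,y,z\},\{\bar x,\bar y,\bar z\}\}.$$

Following Kullmann and Zhao [10], one can factor every unsatisfiable hitting formula into irreducible ones. Peitl and Szeider [12] listed the irreducible formulas with up to 14 clauses. In the range that they could refute optimally, hitting formulas were not much easier than the hardest formulas of the same size. Since then we have learned that infinitely many irreducible formulas exist [5], that one with $\nu\ge3$ variables has at least $2\nu-1$ clauses [7], and that quasi-polynomial refutations always exist [6].

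These are extremal results. The experiments in [12] also measure *average* hardness, with each formula weighted by its number of isomorphic copies, and nobody seems to have asked how such an average behaves asymptotically. So, is a typical hitting formula hard?

It is almost as easy as it could be. Over all unsatisfiable hitting formulas with $m$ clauses, the weighted average hardness is $2m+O(1)$. With probability $1-O(1/m)$, such a formula is assembled from decision nodes and copies of $\mathcal F_5$, and the expected number of these copies is bounded (Theorem 4). This average ranges over the whole class. We do not determine the averages over the regular or the irreducible formulas, which are the ones computed in [12].

To average over formulas we have to count them. Earlier enumerations concern two extreme ranges. Alon, Balogh, and Potapov [1] and Guo, Kuang, and Wang [8] count all formulas over $n$ variables, most of which have exponentially many clauses. Tarannikov [13] fixes the width, and with it the number of clauses, and shows that trees dominate as $n\to\infty$. We need the range in which $n$ is proportional to $m$. There the count is $(4n)^me^{o(m)}$ (Theorem 2).

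The constant 4 matters, because trees have close competitors. We construct $m^{(1-o(1))m}$ non-isomorphic irreducible formulas (Theorem 3), so an estimate that loses a large factor $C^m$ cannot tell which kind is typical. Our main technical result is that at most $(2n)^me^{o(m)}$ formulas lack a pair of clauses that differ only in one sign (Theorem 1). Sections 3 to 5 develop the tools, Section 6 proves this bound by an encoding argument, and Section 7 draws the consequences.

## 2 Preliminaries

Logarithms are binary and $L=\log m$. Asymptotic statements refer to $m\to\infty$ and are uniform in the other parameters. In Sections 3 to 6 we assume $m/2\le n\le m^2$, so a variable can be named with $O(L)$ bits.

### 2.1 Formulas

A *clause* is a set of literals without a complementary pair, and a *formula* is a set of clauses. Two clauses *clash* in $x$ if one contains $x$ and the other $\bar x$. A clause *covers* the assignments that falsify it. The restriction $F[\ell]$ deletes the clauses that contain $\ell$ and removes $\bar\ell$ from the others.

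The *entry* of a clause at $x$ is $x$, $\bar x$, or the blank $\circ$ if the clause does not mention $x$. The *distance* $d(C,D)$ is the number of variables at which $C$ and $D$ have different entries. A variable is *constant* on a collection of clauses if they all have the same entry there. Two clauses $C\cup\{x\}$ and $C\cup\{\bar x\}$ are *twins* (an fs-pair in [10]), and *merging* them replaces them by $C$. In a hitting formula, any two clauses at distance 1 are twins.

We abbreviate "unsatisfiable hitting formula" to UH. A formula is *$m$-completable* if it is a subset of a UH with at most $m$ clauses. This property passes to subsets and restrictions.

Let $\mathcal U(n,m)$ be the set of UHs with $m$ clauses whose variables are among $x_1,\dots,x_n$, and let $u(n,m)=|\mathcal U(n,m)|$. Isomorphisms rename and negate variables. The *weight* of an isomorphism class with $\nu$ variables is the number of its members on $x_1,\dots,x_\nu$.

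### 2.2 Factors and Resolution

The *hardness* $h(F)$ is the number of clauses, axioms included, in a shortest resolution refutation of $F$. A refutation of a UH uses every axiom, so $h(F)\ge2|F|-1$.

A *factor* is a subformula equivalent to a single clause, its *basis*. In a UH, the clauses of a factor contain the basis and all other clauses clash with it. Replacing the factor by its basis gives a UH again [10, Lemmas 23 and 33]. A UH is *irreducible* (an IUH) if its only factors are its single clauses and itself.

A *factorisation* of a UH repeatedly replaces an inclusion-minimal factor with at least two clauses by its basis, until only the empty clause is left. Each step has a *component*, the IUH obtained by removing the basis from the clauses of the factor. We use three known facts.

- **(A)** For every factorisation of $F$, we have $h(F)\le1+\sum_H(h(H)-1)$, where $H$ ranges over the components. This is the decomposition bound of [12], iterated.
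- **(B)** An IUH with $k\ge3$ clauses has at most $(k+1)/2$ variables [7, Theorem 1.1]. Up to isomorphism, the only IUHs with $2\le k\le6$ are $\{\{x\},\{\bar x\}\}$ and $\mathcal F_5$ [10, 12].
- **(C)** Every UH with $m$ clauses has hardness at most $2^{(\log m)^{O(1)}}$ [6, Theorem 3.1].

### 2.3 Sums of Clauses

We identify a clause with the $\mathbb F_2$-valued indicator of the assignments it covers. The *sum* of a hitting formula is then the indicator of all covered assignments.

A clause is a product with one factor $1+x$, $x$, or $1$ for each variable $x$. These are the three nonzero vectors of a two-dimensional space. Hence for each entry $\sigma$ there is a linear map $\varphi_{x,\sigma}$ that annihilates the clauses with entry $\sigma$ at $x$ and erases $x$ from all others. For a literal $\sigma$ it substitutes the value that makes $\sigma$ true, and $\varphi_{x,\circ}(f)=f|_{x=0}+f|_{x=1}$. At most one of these three maps annihilates a given $f\ne0$. If for every $x$ one of them does, then $f$ is a clause.

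A multiset of clauses is *independent* if no nonempty part of it has sum zero. Hitting formulas are independent. A *circuit* is a minimal nonempty multiset with sum zero.

For each function $f$ we fix a smallest set $R(f)$ of clauses with sum $f$, its *reference*. If $G$ is independent with sum $f$, then $|R(f)|\le|G|$. Moreover, the disjoint union of $G$ and $R(f)$ splits into circuits, each of which contains a reference clause.

## 3 Circuits

We begin with two constraints on circuits. The first is a special case of the splitting theorem for product tensors.

**Lemma 1** (Lovitz and Petrov [11, Theorem 4]). *A circuit with $r$ clauses has at most $r-2$ non-constant variables.*

A UH together with the empty clause is a circuit, so an $m$-completable formula has fewer than $m$ variables. The second constraint comes from a parity argument in the spirit of [2].

**Lemma 2.** *If a circuit with $r$ clauses is divided into two nonempty parts, then some two clauses from different parts have distance at most $2\log r$.*

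*Proof.* Both parts have the same sum $g\ne0$. Choose an entry $\sigma_x$ for each variable, uniformly and independently, and let $\Phi$ be the composition of the maps $\varphi_{x,\sigma_x}$. Then $\Phi(g)=1$ with probability at least $(2/3)^n$. In that event $\Phi(C)=\Phi(D)=1$ for some $C$ and $D$ from different parts. For a fixed pair this has probability $(2/3)^n2^{-d(C,D)}$, and there are at most $r^2$ pairs. ∎

The next estimate is wasteful for trees, but effective when there are few variables.

**Lemma 3.** *Fix a function $f$, a set $X$ of $\nu\ge1$ variables, and an entry at each variable outside $X$. The number of independent sets of $r$ clauses with these entries and with sum $f$ is at most*

*(a) $(24\nu r)^{r-1}$, and*

*(b) $(\nu r^{3/4}L^{O(1)})^r$, provided that $r\le m$.*

*Proof.* We may ignore the variables outside $X$. Let $G$ be independent with sum $g$, and suppose that $\varphi=\varphi_{x,\sigma}$ satisfies $\varphi(g)\ne0$. Take a minimal $S\subseteq G$ whose image has sum $\varphi(g)$. Then no clause of $S$ has entry $\sigma$ at $x$, and $\varphi(S)$ is independent. We can describe $G$ by giving first $\varphi(S)$, then the entries of $S$ at $x$, and then $G\setminus S$, whose sum is known by that time.

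(a) Let $N(r)$ be the maximum count over all $f$, so $N(1)=1$. For $r\ge2$, take a non-constant $x$. One of its two most frequent entries can serve as $\sigma$. Let $s=|S|$, so that $1\le s<r$. The least frequent entry occurs at most $r-s$ times. Its occurrences in $S$ can therefore be chosen in at most $\sum_{i\le r-s}\binom si\le\binom rs$ ways, and

$$N(r)\le6\nu\sum_{s=1}^{r-1}\binom rsN(s)N(r-s).$$

The Catalan recurrence gives $N(r)\le(24\nu)^{r-1}r!$.

(b) We use a recursive description. A call repeats the following steps on its current set $G$, with current sum $g$. When at most $L^3$ clauses remain, it describes them by (a).

1. If $g$ is not a clause, take the first $x$ for which none of the three maps annihilates $g$, and let $\sigma$ be its most frequent entry. Then $s=|S|\le\frac23|G|$. Describe $\varphi(S)$ by a new call, give $\sigma$ and $s$ bits for the entries, and remove $S$.
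2. Suppose that $g$ is a clause, and that removing some $S$ with $1\le|S|\le L^3$ leaves a sum $g'$ that is again a clause. Then $S\cup\{g'\}$ is independent with sum $g$. Describe it by (a), point out $g'$, and remove $S$.
3. Otherwise, apply Lemma 2 to the circuit $G\cup\{g\}$. Some clause of $G$ is at distance $O(L)$ from $g$. Name it with $O(L^2)$ bits and remove it.

The binary entropy function is at least $4p/3$ for $0\le p\le2/3$. So $s\le\frac23r$ implies

$$s+\tfrac34s\log s+\tfrac34(r-s)\log(r-s)\le\tfrac34r\log r.$$

By induction, the numbers $s$ in all steps of type 1 add up to at most $\frac34r\log r$. This accounts for the factor $r^{3r/4}$, and it shows that the sizes of all calls add up to $O(rL)$. There are $O(r)$ steps, so their types and sizes can be chosen in $L^{O(r)}$ ways. The applications of (a) contribute a factor $\nu L^{O(1)}$ per clause.

Within one call, more than $L^3$ clauses are removed between consecutive steps of type 3, and more than $L^3$ are present at the last one. Hence there are $O(r/L^2)$ such steps in all, and they take $O(r)$ bits. ∎

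## 4 Contractions

In this section we consider local simplifications of a hitting formula and bound the number of ways to undo them.

Let $K$ be a nonempty set of clauses of a hitting formula $G$, all of which mention $y$. Divide $K$ by the sign of $y$ into sets $A$ and $B$ of sizes $a\le b$. To *contract* $K$ on $y$ is to delete $B$ and erase $y$ from the clauses of $A$. We call $K$ *$y$-closed* if its sum does not depend on $y$, or equivalently, if it has sum zero after $y$ is erased. A set is *closed* if it is $y$-closed for some $y$. We allow two kinds of contraction.

- In a *closed contraction*, $K$ is $y$-closed and has no proper closed subset. The sum of $G$ does not change. We have $a\ge1$, and we designate one of the shortened clauses as the *anchor*. The case $b=1$ is the merging of twins.
- In an *open contraction*, $K$ consists of all clauses that mention $y$ and has no closed subset. The result is a restriction of $G$.

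Both kinds preserve $m$-completability. We use that property through the next lemma.

**Lemma 4.** *Let $P$ be any clause and $j\ge1$. An $m$-completable formula has at most $8^j\sqrt m$ clauses that are within distance $j$ of $P$ and clash with $P$ in at most one variable.*

*Proof.* We may assume that the formula is a UH. Call the clauses in question candidates. Let $\alpha$ be a uniformly random assignment covered by $P$, and let $\alpha^y$ be $\alpha$ with $y$ flipped. A candidate is *seen* if it covers $\alpha$, or if it clashes with $P$ in $y$ and covers $\alpha^y$. Each candidate is seen with probability at least $2^{-j}$.

Fix $\alpha$, and suppose that $q$ candidates $D_y$ are seen in the second way. Their variables $y$ are distinct, and each $D_y$ omits at most $j-1$ variables of $P$. So for at least $\binom q2-q(j-1)$ pairs $\{y,z\}$, the clause $D_y$ mentions $z$ and $D_z$ mentions $y$.

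For such a pair, the clause $E$ that covers $\alpha^{yz}$ is neither $D_y$ nor $D_z$. It must mention $y$, as otherwise it would cover $\alpha^z$. Likewise it mentions $z$. Thus $\alpha$ satisfies exactly the literals of $E$ on $y$ and $z$, and different pairs give different clauses $E$. It follows that $q\le\sqrt{2m}+2j-1$. The number of candidates is therefore at most $2^j(\sqrt{2m}+2j)\le8^j\sqrt m$. ∎

**Lemma 5.** *Suppose that a contraction turns an $m$-completable formula $G$ into $G'$, and that $G'$, $y$, $a$, and $b$ are given.*

*(a) If the contraction is closed and its anchor is given, there are at most $(2b)^{O(b)}m^{(a-1)/2}$ possibilities for $G$.*

*(b) If it is open and the sum of $G$ is given, there are at most $(2b)^{O(b)}m^{a/2}$ possibilities.*

*Proof.* Record the sign of $y$ in $B$, and erase $y$ from $K$. In case (a) we obtain a circuit in which the anchor is known. In case (b) we obtain an independent set whose sum is known, since it is the image of the sum of $G$ under $\varphi_{y,\circ}$. Add its reference, split the union into circuits, and record how the reference clauses are distributed. At most $4b$ clauses are involved in either case. We reconstruct each circuit separately.

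Write a circuit with $r$ clauses as a matrix, with one row per clause and one unnamed column per non-constant variable. Record this matrix and the role of each row. Also record the variable names of the columns in which the known rows differ. By Lemmas 1 and 3(a), there are $r^{O(r)}$ choices for all this.

We now name the remaining columns. Throughout, the known rows agree at every variable that is not a named column, and any row that agrees with them there counts as known. Let $Q$ be the set of literals that they contain at these variables.

We claim that if some row from $A$ is unknown, then some unknown row from $A$ clashes with $Q$ at most once. Suppose not, and let the *level* of an assignment be the number of literals of $Q$ that it satisfies. Known rows cover only level 0, and unknown rows from $A$ cover only levels at least 2. The rows from $B$ cover disjoint sets and the total sum is zero, so no row covers an assignment of level 1. The levels covered by a clause form an interval. Hence the rows that cover only levels at least 2 have sum zero. They form a nonempty proper part of the circuit, a contradiction.

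Take a row given by the claim, and suppose that it differs from the known rows in $j$ unnamed columns. Let $P$ agree with this row in the named columns and with the known rows elsewhere. The row is a clause of $G'$, so Lemma 4 leaves at most $8^j\sqrt m$ choices for it. There are then at most $j!$ ways to name the $j$ columns. The numbers $j$ add up to at most $r$. Thus all unknown rows from $A$ are found at a cost of $\sqrt m$ each, times $r^{O(r)}$.

At that point every column has a name. To see this, suppose that the column of $z$ has none, and let $\sigma$ be the entry of the known rows there. The rows with another entry all come from $B$, and their images under $\varphi_{z,\sigma}$ have sum zero. If $\sigma$ is a literal, these images form a nonempty hitting formula, which is impossible. If $\sigma$ is blank, then $B$ has a $z$-closed subset, which is impossible too. ∎

## 5 Splitting

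Contractions are efficient for variables that occur rarely. For frequent variables we use the fact that nearby clauses usually have the same entry.

Let $F$ be a hitting formula with $t\le m$ clauses and sum $f$. Let $Y$ be the disjoint union of $F$ and $R(f)$, and put $\delta=2\log(2m)$. By Lemma 2, every clause of $F$ is joined to a reference clause by a *short-step path*, a path in $Y$ whose consecutive members have distance at most $\delta$.

For each variable $x$, consider the pairs in $Y$ that have distance at most $2\delta+1$ and different entries at $x$. Fix a maximal matching among these pairs, and let $Z_x$ be the set of matched clauses. Then every such pair meets $Z_x$.

**Lemma 6.** $\sum_x|Z_x|=O(tL^2)$.

*Proof.* We use the ball-growing method (see [4]). Combine the matchings into a multigraph on $Y$ with $\rho|Y|$ edges, where we may assume $\rho>0$. Pass to a nonempty subgraph of minimum degree at least $\rho$, and pick a vertex $C$ in it. Let $B_i$ be the set of its vertices $D$ with $d(C,D)\le i(2\delta+1)$. Some $i\le\log|Y|$ has $|B_{i+1}|\le2|B_i|$.

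At least $\rho|B_i|/2$ edges meet $B_i$, and they lie inside $B_{i+1}$. An edge of the matching for $x$ has an endpoint that differs from $C$ at $x$. This endpoint and $x$ determine the edge. Hence $\rho|B_i|/2\le|B_{i+1}|(i+1)(2\delta+1)$, and $\rho=O(L^2)$. ∎

To *split* $F$ on a literal $\ell$ is to replace it by two formulas: $F[\ell]$, and the set of clauses that contain $\ell$. Their sizes add up to $t$.

**Lemma 7.** *Let $\ell$ be a literal on $x$. Given $f$, $\ell$, and $F[\ell]$, one can specify with $O((|Z_x|+1)L)$ bits which clauses of $F[\ell]$ have lost $\bar\ell$.*

*Proof.* Among the clauses of $F[\ell]$ and $R(f)$, point out those that come from $Z_x$ and give their entries at $x$. Form a graph on the others, joining two clauses if they differ in at most $2\delta$ variables other than $x$. The decoder can compute this graph, and the original entry at $x$ is constant on each connected component. So it suffices to give the entry for each component that contains no reference clause.

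Follow a short-step path from such a component to $R(f)$. The first clause outside the component belongs to $Z_x$. Otherwise it would have the same entry at $x$ as its predecessor, and would be adjacent to it in the graph. No clause is within distance $\delta$ of two different components. Hence there are at most $|Z_x|$ such components. ∎

A split on a literal of $x$ is *cheap* if both parts have at least $L^3(|Z_x|+1)$ clauses. A formula without a cheap split is *narrow*.

## 6 Encoding Twin-Free Formulas

We will split a twin-free formula until all pieces are narrow. Splitting creates a few twins, so we must allow for them when counting the pieces.

**Lemma 8.** *Let $f$, $\mu$, and $t$ with $L^3\le t\le m$ be given. There are at most $(2n)^tL^{O(\mu)}e^{o(t)}$ narrow $m$-completable formulas with $t$ clauses and sum $f$ in which some $\mu$ clauses meet every pair of twins.*

*Proof.* Put $\tau=L^\kappa$ and $M=mL^6/\tau$, for a constant $\kappa\ge20$ to be chosen below. Let $F$ be such a formula. We assume $t\ge\tau^3$ and treat smaller $t$ at the end. We first describe the most frequent entries of $F$, and then dismantle $F$ in three stages, recording enough to reverse the process.

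**The base.** Let $\beta(x)$ be a most frequent entry of $F$ at $x$. A clause *deviates* at $x$ if it has another entry there, and $\deg(x)$ is the number of such clauses.

Split on $\beta(x)$ if it is a literal, and on the more frequent literal of $x$ otherwise. Both parts then have at least $\deg(x)/2$ clauses. As $F$ is narrow, $\deg(x)<2L^3(|Z_x|+1)$. Call $x$ *active* if $Z_x\neq\emptyset$. By Lemma 6, and since $F$ has fewer than $m$ variables,

$$\sum_{x\text{ active}}\deg(x)\le tL^6,\qquad\sum_x\deg(x)\le2mL^6.\tag{1}$$

Call $x$ *heavy* if $\deg(x)>\tau$, and *light* otherwise. Heavy variables are active, so there are at most $tL^6/\tau\le M$ of them. We record them, with their degrees and base entries, in $o(t)$ bits.

To describe $\beta$ at the light variables, let the *load* of a clause be its number of deviations at active variables. By (1), we can pick $2\lceil\tau\rceil+1$ clauses of $F$ of load at most $2L^6$. At every light variable, $\beta$ is their majority entry.

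From each of these clauses, follow a short-step path until it first reaches $R(f)$. Only entries at active variables change along it. If its end has load $\Delta\ge4L^6$, then the path contains at least $\Delta/(2\delta)-1$ clauses of $F$ of load at least $\Delta/2$. So $\Delta=O(\sqrt t\,L^4)$ by (1). Each chosen clause can therefore be described, relative to a reference clause, with $O(\sqrt t\,L^5)$ bits. In total this is $o(t)$ bits, because $t\ge\tau^3$.

From now on $\beta$ and the set of heavy variables stay fixed. The contractions below never increase the number of clauses that deviate at a variable. The only case to check is a closed contraction on $y$ in which $A$ contains the literal $\beta(y)$. There $a$ deviations appear and $b\ge a$ disappear.

**Stage 1: light variables with blank base.** We hold one *round* for each such variable $x$, in increasing order. As long as the clauses that mention $x$ contain a closed set, we do the following.

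- If they contain twins, we perform a *run*. We merge the twins, and then keep merging the resulting clause with a twin anywhere in the formula, until it has none.
- Otherwise we contract a minimal closed set among them. It has $b\ge2$.

If $x$ still occurs afterwards, we finish the round with an open contraction on $x$. This happens exactly when the sum at the start of the round depends on $x$.

Call the runs and the other contractions *operations*, and suppose that there are $p$ of them. Let the runs reduce the number of clauses by $g$, and the other operations by $s$.

To bound $p$, mark $\mu$ clauses that meet all twin pairs, and mark the clauses shortened by each contraction outside a run. The marked clauses always meet all twin pairs. A run consumes at least one marked clause and leaves a clause that needs no mark. So there are at most $\mu+s$ runs, and

$$p\le\mu+2s.\tag{2}$$

We record the type and size of each operation, the number $a$ and the sign of each contraction, and the boundaries between nonempty rounds. For a run that merges on the variable of its round, we also record at which step it does so. The sizes add up to at most $t$, so there are $(2t/p)^{O(p)}$ choices for these data.

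From $f$, $\beta$, and the recorded signs, the decoder can compute which variables undergo an open contraction, and the sum at every moment. We record the set of variables of the other nonempty rounds. If there are $q$ of them, this gives $\binom nq$ choices.

The operations are undone in reverse order. A run of $j$ merges is determined by its final clause, which we call its anchor, and by $j$ literals. A contraction is undone by Lemma 5. Suppose for the moment that anchors are free and that every variable of a run or a closed contraction has to be named. Then the numbers of choices are bounded as follows.

| Operation | Choices |
|---|---|
| run of $j$ merges | $(2n)^j$ |
| closed contraction with $b\ge2$ | $n\tau^{O(b)}m^{(b-1)/2}\le n^bm^{-b/5}$ |
| open contraction | $\tau^{O(b)}m^{b/2}\le n^bm^{-b/5}$ |

It remains to pay for the anchors. In the round of $x$, an anchor that still mentions $x$ can be chosen in at most $\tau$ ways. Any other anchor can be chosen in at most $t$ ways. But then the operation has erased $x$, which need not be named, so the net factor is $t/n\le2$. Each of the $q$ recorded rounds contains such an operation, and $\binom nq(t/n)^q\le(et/q)^q\le(et/p)^p$.

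Altogether the number of choices is at most

$$(2n)^{g+s}\,m^{-s/5}\,(\tau t/p)^{O(p)}.$$

Now $(t/p)^p\le L^pe^{t/L}$. By (2), the last factor is thus at most $L^{O(\mu+s)}e^{o(t)}$. Stage 1 therefore contributes $(2n)^{g+s}L^{O(\mu)}e^{o(t)}$.

In the next two stages, the exponents in $L^{O(1)}$ do not depend on $\kappa$. Recording sizes and erased entries costs a constant factor per clause, which we absorb into $L^{O(1)}$.

**Stage 2: light variables whose base is a literal.** For each such $x$ in increasing order, we remove the $r\le\tau$ clauses that deviate at $x$. With $x$ erased, they form a hitting formula. Its sum $f'$ is the image of the current sum under $\varphi_{x,\beta(x)}$. The decoder knows $f'$, and in particular knows whether $r=0$.

Let $X$ consist of the heavy variables and the light variables $z\ne x$ at which one of these clauses deviates. After Stage 1, every such $z$ has a literal as its base, and it is recognised by $\varphi_{z,\beta(z)}(f')\ne0$. So the decoder knows $X$. If the clauses have $w$ deviations in total, then $|X|\le M+w$. By Lemma 3(b), the number of choices is at most

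$$\big((M+w)\tau^{3/4}L^{O(1)}\big)^r\le\big(mL^{O(1)}\tau^{-1/4}\big)^re^{\tau w/M}.$$

By (1), the factors $e^{\tau w/M}$ multiply to at most $e^{2\tau^2}=e^{o(t)}$.

**Stage 3: heavy variables.** We treat these in increasing order of their original degree. When we reach $x$, clauses deviate only in the set $X$ that consists of $x$ and the later heavy variables. We have $|X|\le M$ and $|X|\deg(x)\le mL^6$, so

$$|X|\deg(x)^{3/4}\le mL^6\tau^{-1/4}.\tag{3}$$

Take the clauses that deviate at $x$. Divide them into parts that become circuits when $x$ is erased, and a remainder that becomes independent. Circuits occur only if $\beta(x)$ is blank, and they correspond to $x$-closed sets.

The erased remainder has a known sum, as in Stage 2. We describe it by Lemma 3(b) and remove it. For each circuit with more than $L^8$ clauses, we name a member with the fewest deviations, describe the others by Lemma 3(b), and remove them all. The clauses removed in this stage have at most $tL^6$ deviations in total, so all the naming takes $O(tL^7/L^8)=o(t)$ bits. By (3), the rest costs a factor $mL^{O(1)}\tau^{-1/4}$ per clause.

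The smaller circuits are contracted in at most $L^8$ parallel steps. In each step, and in each of these sets, we contract one minimal closed subset of the clauses that still mention $x$. As long as such clauses exist they form an $x$-closed set, so eventually $x$ disappears.

Label each of these contractions by $x$, the number of its step, its variable $y$, and the position of its anchor after that step. The variable $y$ is heavy. The anchor has at most $t$ possible positions if $y=x$. Otherwise it mentions $x$ and has at most $\deg(x)$. By (1), there are at most $MtL^{15}$ labels for the whole stage. A set of $p'$ labels can thus be chosen in at most

$$(MtL^{15})^{p'}/p'!\le(ML^{16})^{p'}e^{t/L}$$

ways. The contractions of one step involve disjoint sets of clauses, so they can be undone in any order. By Lemma 5(a), one that deletes $b\le L^8$ clauses costs, together with its label, a factor of at most $ML^{O(b)}m^{(b-1)/2}\le(ML^{O(1)})^b$.

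**Completing the count.** After Stage 3, at most the single clause $\beta$ remains, and the sum tells whether it does. Reading the record forwards, the decoder obtains all intermediate sums and all clauses that were removed outright. Reading it backwards, the decoder restores these clauses and undoes the contractions.

Choose $\kappa$ so that the factors per clause in Stages 2 and 3 are at most $m\le2n$. The product of all contributions is then $(2n)^tL^{O(\mu)}e^{o(t)}$. Summing over the possible values of $p,q,g,s,p'$ changes only the last factor.

Finally, suppose that $t<\tau^3$. Add one fresh literal to all clauses, which gives an $(m+1)$-completable formula. Hold a single round of Stage 1 for its variable. This round deletes every clause, and the analysis of Stage 1 applies with $\tau^3$ in place of $\tau$. ∎

**Theorem 1.** *For $m/2\le n\le m^2$, at most $(2n)^me^{o(m)}$ formulas in $\mathcal U(n,m)$ are twin-free.*

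*Proof.* Apply cheap splits until all pieces are narrow. Every piece is $m$-completable and has at least $L^3$ clauses. A clause lies in the smaller part of a split at most $L$ times, so

$$\sum_{\text{splits}}(|Z_x|+1)\le m/L^2.$$

At each split, mark the clauses of the formula that belong to $Z_x$, and keep all earlier marks. A twin pair created by the split had distance 2 and different entries at $x$, so it contains a marked clause. Thus in every piece the marked clauses meet all twin pairs, and there are at most $m/L^2$ marks in total.

We encode recursively, starting from the known sum 1. For a formula $F$ that is split on $\ell$, the decoder reads $\ell$, computes the sum of $F[\ell]$, and decodes $F[\ell]$. Lemma 7 then restores the clauses that do not contain $\ell$. This determines the sum of the other part, which is decoded next.

The splits take $O(m/L)$ bits. The sizes of the pieces and their numbers of marks take $O(m/L^2)$ bits. By Lemma 8, the pieces themselves contribute a factor $(2n)^mL^{O(m/L^2)}e^{o(m)}$. ∎

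## 7 Results

### 7.1 The Number of Hitting Formulas

A *core* of a UH is a twin-free formula obtained from it by repeatedly merging twins.

**Theorem 2.** *Let $m/2\le n\le3m$. Then $u(n,m)=(4n)^me^{o(m)}$. For every fixed $\varepsilon>0$, all but an $e^{-\Omega(m)}$ fraction of the formulas in $\mathcal U(n,m)$ have at least $m/100$ twin pairs and no core with more than $\varepsilon m$ clauses.*

*Proof.* For the lower bound, hang about $\sqrt m$ arbitrary binary trees, with about $\sqrt m$ leaves each, from a fixed path. This gives $4^me^{-o(m)}$ ordered trees with $m$ leaves and height $O(\sqrt m)$. Label each inner node by a variable that differs from the labels of its ancestors and of its sibling. There are at least $(n-O(\sqrt m))^{m-1}$ labellings.

The condition on siblings excludes the interchanges studied in [3]. By induction, the label of the root is the only variable that occurs in every clause of the resulting formula. So different labelled trees give different formulas.

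For the upper bound, the number of possible cores with $k\le m$ clauses is at most $(2n)^ke^{o(m)}$. This follows from Theorem 1 if $k\ge\sqrt n$, and from Lemma 3(a) otherwise. The formula is obtained from its core by attaching an ordered forest of $k$ binary trees, with $m$ leaves and $m-k$ labelled inner nodes. The preorder sequence of inner nodes and leaves determines the shape of the forest. By Hoeffding's inequality, the number of formulas with a core of size $k$ is at most

$$(2n)^kn^{m-k}\binom{2m-k}{m}e^{o(m)}\le(4n)^me^{-k^2/(4m)+o(m)}.$$

This proves the count and the statement about cores.

Every occurrence of "inner, leaf, leaf" in the preorder sequence gives a twin pair. Dividing the sequence into disjoint triples shows that only $2^{2m-k}e^{-\Omega(m)}$ binary sequences of length $2m-k$ have fewer than $m/100$ occurrences. Using this bound in place of the binomial coefficient proves the remaining statement. ∎

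**Theorem 3.** *The number of isomorphism classes of UHs with $m$ clauses is $m^{(1+o(1))m}$. The same holds for IUHs.*

*Proof.* Both numbers are at most $u(m,m)$, so it suffices to construct enough IUHs. For every odd $t\ge5$ there is an IUH $H=\{C_1,\dots,C_t\}$ [5, Theorem 2.19]. Take new variables $y_1,\dots,y_r$ with $r\ge2$. The *chain* of a permutation $\pi$ consists of the $r$ clauses $\{y_{\pi(1)},\dots,y_{\pi(j-1)},\bar y_{\pi(j)}\}$. Put

$$F=\{\{y_1,\dots,y_r\}\}\cup\{C_i\cup D : 1\le i\le t,\ D\text{ in the chain of }\pi_i\},$$

where $\pi_1$ is the identity, $\pi_2$ is its reverse, and the other permutations are arbitrary. This is a UH with $tr+1$ clauses. We show that it is irreducible. Consider a factor with basis $B$ and at least two clauses.

Suppose that $B$ contains no literal $\bar y_j$. Then it does not clash with $\{y_1,\dots,y_r\}$, so it is a subset of that clause. Every chain clause whose negated variable lies outside $B$ must contain $B$. Hence $B$ is an initial segment of both $\pi_1$ and $\pi_2$. Only one clause contains all the literals $y_j$, so $B$ is empty and the factor is $F$.

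Suppose that $B$ contains $\bar y_j$. The chain of $\pi_i$ has only one clause $D_i$ with this literal. So the factor has the form $\{C_i\cup D_i:i\in I\}$, with each of these $D_i$ equal to the $y$-part of $B$, and $\{C_i:i\in I\}$ is a factor of $H$. As $H$ is irreducible, $I$ contains all indices. This contradicts $D_1\ne D_2$.

To adjust the size we use [5, Lemma 2.23]. Suppose that an IUH has two clauses of the form $C\cup\{\bar x\}$ and $C\cup\{x,\ell\}$. Then it is a restriction of an IUH that has one more variable, two more clauses, and again such a pair. The first two clauses of a chain provide the pair.

Choose an odd $t=L+O(1)$, and choose $r$ so that $m-1-tr$ is even, nonnegative, and less than $2t$. We obtain $(r!)^{t-2}$ different IUHs with $m$ clauses on the same $\nu\le r+2t$ variables. An isomorphism class contains at most $2^\nu\nu!$ of them, which leaves $m^{(1-o(1))m}$ classes. ∎

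### 7.2 Average Hardness

For each isomorphism class of UHs, fix a factorisation that begins by merging twins for as long as possible.

**Theorem 4.** *Choose an isomorphism class of UHs with $m$ clauses with probability proportional to its weight. Its expected hardness is $2m+O(1)$. With probability $1-O(1/m)$, every component of its factorisation is isomorphic to $\{\{x\},\{\bar x\}\}$ or to $\mathcal F_5$. The expected number of components of the second kind is $O(1)$.*

*Proof.* We first pass to a fixed supply of variables. A class with $\nu$ variables and weight $w$ has $\binom n\nu w$ members in $\mathcal U(n,m)$, and $\sum_n\binom n\nu2^{-n-1}=1$. So we may choose $n$ with probability proportional to $2^{-n}u(n,m)$, and then choose $F\in\mathcal U(n,m)$ uniformly.

The function $2^{-n}(4n)^m$ has its maximum at $n=m/\ln2\approx1.44m$, where it exceeds $(2.1m)^m$. For $n<m/2$ we have $u(n,m)\le(2m)^me^{o(m)}$ by monotonicity. For $n\ge3m$ we have $u(n+1,m)\le\frac32u(n,m)$, because $\nu<m$. By Theorem 2, therefore, $1.4m\le n\le1.5m$ except with probability $e^{-\Omega(m)}$. By fact (C), events of such probability contribute $o(1)$ to the expected hardness. We fix $n$ in this range.

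Merging one twin pair maps $\mathcal U(n,m+1)$ to $\mathcal U(n,m)$, and the merge can be undone in at most $mn$ ways. By Theorem 2, at least half of the formulas in $\mathcal U(n,m+1)$ have at least $m/100$ twin pairs. Hence

$$u(n,m+1)\le200\,n\,u(n,m).\tag{4}$$

Let $N_k(F)$ be the number of components with $k$ clauses, where $5\le k\le m/10$. Let $i_k$ be the number of IUHs in $\mathcal U(n,k)$. These are twin-free and have at most $\lceil k/2\rceil$ variables, by fact (B). So Theorem 1 gives an absolute constant $c$ with

$$i_k\le\binom n{\lceil k/2\rceil}(ck)^k\le(2en/k)^{(k+1)/2}(ck)^k.\tag{5}$$

We bound the expectation of $N_k$ by replacing a component with a path of decision nodes. Consider a step of the factorisation with basis $B$ and component $H=\{C_1,\dots,C_k\}$, listed in a fixed order. The clauses of $F$ that have been absorbed into $B$ after this step are

$$B\cup C_i\cup D\qquad(1\le i\le k,\ D\in G_i),$$

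for some UHs $G_1,\dots,G_k$. Choose distinct variables $z_1,\dots,z_k$ that do not occur in $F$. There are at least $(n/5)^k$ choices. In the displayed clauses, replace $C_i$ by $\{\bar z_1,\dots,\bar z_{i-1},z_i\}$, and add the clause $B\cup\{\bar z_1,\dots,\bar z_k\}$. The result $F^*$ belongs to $\mathcal U(n,m+1)$.

The triple $(F^*,z_1,H)$ determines $F$, the step, and all the $z_i$. Indeed, $B$ is the intersection of the clauses that mention $z_1$. For $1\le i<k$, consider the clauses that contain $\bar z_i$. Apart from $z_1,\dots,z_i$ and the variables of $B$, the only variable that they all mention is $z_{i+1}$. Once the $z_i$ are known, the $G_i$ can be read off. Since $F^*$ has at most $m$ variables,

$$(n/5)^k\sum_{F\in\mathcal U(n,m)}N_k(F)\le m\,i_k\,u(n,m+1).$$

With (4) and (5), this gives an absolute constant $c'$ such that

$$\mathbb E[N_k]\le(c')^k\,m\,(k/m)^{(k-3)/2}.$$

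In particular, $\mathbb E[N_5]=O(1)$. For a sufficiently small constant $\varepsilon>0$ we also get

$$\sum_{7\le k\le\varepsilon m}2^k\,\mathbb E[N_k]\le\frac1m\sum_{k\ge7}k^2(2c')^k\varepsilon^{(k-7)/2}=O(1/m).\tag{6}$$

A component with more than $\varepsilon m$ clauses requires a core of at least that size. By Theorem 2, this has probability $e^{-\Omega(m)}$. Together with fact (B), this proves the statements about components.

It remains to bound the hardness. Each step of the factorisation reduces the number of clauses by $k-1$, so $\sum_k(k-1)N_k=m-1$. A component with two clauses has hardness 3. A component with $k$ clauses has fewer than $k$ variables, and so has hardness at most $2^k$. Fact (A) now gives

$$2m-1\le h(F)\le2m-1+\sum_{k\ge5}2^kN_k(F).$$

We use this bound when no component has more than $\varepsilon m$ clauses, and fact (C) otherwise. By (6) and $\mathbb E[N_5]=O(1)$, we obtain $\mathbb E[h(F)]=2m+O(1)$. ∎

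## 8 Conclusion

When formulas are weighted by their isomorphic copies, an average unsatisfiable hitting formula needs only a constant number of resolution steps more than a decision tree of the same size. Formulas with large irreducible components are too rare to affect the average, although the irreducible formulas alone account for $m^{(1+o(1))m}$ isomorphism classes.

Our argument does not determine the average hardness among regular or among irreducible formulas, nor the unweighted average over isomorphism classes. It would also be interesting to know whether the $O(1)$ term in Theorem 4 converges.
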